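# Optimal Commitment in the Lottery Colonel Blotto Game with One or Many Followers

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Lottery Colonel Blotto game, players spread fixed budgets over battlefields and share each battlefield in proportion to their bids. For a leader facing one follower, Liu et al. reduced the optimal pure commitment to $n$ univariate optimization problems, where $n$ is the number of battlefields.

We solve the problem for one follower and for any number of identical followers. The optimal commitment has an explicit formula and is computed with $O(n)$ arithmetic operations and one square root. It is the unique optimum even if the leader may randomize and send private recommendations.

If the followers are not identical, finding an optimal pure commitment is NP-hard already for two followers, and strongly NP-hard when their number is part of the input. For a fixed number of followers, we give a fully polynomial approximation scheme in which the followers play an approximate equilibrium.

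Finally, the leader's gain over pure Nash equilibria, which is unbounded against one follower, is at most a factor of $4/3$ against two or more identical followers. This constant is approached as their number grows.

## 1 Introduction

Colonel Blotto games [Borel, 1921] describe agents who divide a limited resource among several contests. In the lottery version [Friedman, 1958], each prize is divided in proportion to the amounts spent on it, as in advertising and in markets for computing capacity. One participant is often able to fix her spending before the others do. She then has to decide what to commit to, and she may ask what the commitment is worth.

Liu et al. [2025] study these questions for one follower and pure commitments. They show that, at an optimum, the follower contests a prefix of the battlefields ordered by the ratio of the two valuations. Their main algorithmic theorem builds a univariate optimization problem for each of the $n$ prefixes, in $O(n)$ steps each. They solve this problem explicitly when the prefix contains every battlefield or has a single ratio, and otherwise leave it as a maximization problem. They pose the case of several followers as a direction for future work.

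We optimize over the shares that the leader ends up with, instead of over her bids. Against identical followers, every attainable vector of shares lies in an ellipsoid, and the best one can be written down. We then show that the problem changes character when the followers differ.

### 1.1 Our Contribution

- For any number $m\ge1$ of followers with the same budget and valuations, we give the optimal commitment explicitly and compute it exactly in $O(n)$ operations (Theorem 2). It is the unique optimum among all randomized and correlated commitments. For $m=1$, one formula replaces the $n$ optimization problems of Liu et al. (Corollary 1).
- For non-identical followers, optimal pure commitment is NP-hard when $m=2$ and strongly NP-hard when $m$ is part of the input, however the followers' equilibrium is selected (Theorem 3).
- For fixed $m$, we compute a pure commitment and an $\varepsilon$-equilibrium of the followers that give the leader at least $1-\varepsilon$ times her optimistic optimum. The time is polynomial in the input length and $1/\varepsilon$ (Theorem 4).
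- For identical followers, we determine when the Stackelberg equilibrium is a Nash equilibrium (Theorem 5). For one follower and two value ratios, we also determine when commitment can help both players.
- Against $m\ge2$ identical followers, commitment raises the leader's utility by a factor of at most $4/3$ (Theorem 6). Against one follower, we show that the known bound for the leader is tight at every budget ratio, and we bound the effect on the follower (Theorem 7).

### 1.2 Related Work

**Lottery Colonel Blotto Games.** Kim et al. [2018] and Li and Zheng [2022] describe the pure Nash equilibria of the two-player game, and Kovenock and Rojo Arjona [2019] describe best responses. With more players, the game is the proportional-share market of Feldman et al. [2009]. Deng et al. [2024] approximate Nash equilibria when every contest has two participants. For winner-takes-all battlefields, see Bichler and Ghosh [2026].

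**Commitment.** Dixit [1987] studies commitment in a single contest, and Baik and Shogren [1992] show that sequential play can benefit both contestants. Conitzer and Sandholm [2006] study the complexity of commitment in finite games, and Conitzer and Korzhyk [2011] study commitment to correlated strategies. Hatano et al. [2019] prove hardness for a Stackelberg budget game with coverage payoffs. Jiao et al. [2026] consider a regulator who leads two General Lotto players. The closest work to ours is Liu et al. [2025].

**Techniques.** Working with shares is a familiar device for single contests [Cornes and Hartley, 2005]. Our linear-time search follows Brucker [1984], and our approximation scheme uses the usual rounding and dynamic programming for knapsack problems. The constant $4/3$ comes from the analysis of proportional allocation by Johari and Tsitsiklis [2004]. The inequality behind their bound is the limit of our Lemma 8 as $m\to\infty$, and our tight example adapts theirs.

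## 2 Preliminaries

There are $n$ battlefields, a leader, and $m\ge1$ followers. The leader has budget $A>0$ and valuations $a_j>0$. Follower $i$ has budget $B_i>0$ and valuations $b_{ij}>0$. A strategy is a vector of nonnegative bids that sum to the player's budget. We write $x$ for the leader's strategy and $y_i$ for that of follower $i$, and we put
$$T_j=x_j+\sum_i y_{ij},\qquad W=A+\sum_iB_i,\qquad s=\frac AW .$$
A player's *share* of battlefield $j$ is her bid divided by $T_j$, and her utility is the sum of her shares weighted by her valuations. We denote the leader's shares by $\pi_j$, so that her utility is $u_a=\sum_ja_j\pi_j$. A battlefield with $T_j=0$ is split equally among the followers. For $m=1$ this is the model of Liu et al.

Given a *pure commitment* $x$, a *follower equilibrium* is a pure profile in which every follower best responds. A *Nash equilibrium* is a pure profile in which the leader best responds as well.

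A *randomized commitment* is a random profile $(X,Y_1,\dots,Y_m)$ in which, almost surely, each $Y_i$ is a best response to the conditional law of the other players' bids given $Y_i$. This covers a pure or mixed strategy of the leader followed by any equilibrium of the followers. It also covers private recommendations that are correlated with the leader's bids.

The followers are *identical* if $B_i=B$ and $b_{ij}=b_j$ for all $i$, which is automatic for $m=1$. In that case we write
$$\rho_j=\frac{a_j}{b_j},\qquad d=m-1,\qquad Q(\pi)=(\pi+d)(\pi-s).$$

The *opposition* to a player on a battlefield is the sum of the other bids there. For follower $i$ it is $z_{ij}=T_j-y_{ij}$, and his marginal utility is $g_{ij}=b_{ij}z_{ij}/T_j^2$. The next two lemmas are standard, and we prove them in Appendix A.

**Lemma 1.** *(a) Suppose $z_{ij}>0$ for all $j$. Then $y_i$ is a best response if and only if there is $\lambda_i>0$ with $g_{ij}\le\lambda_i$ for all $j$, with equality when $y_{ij}>0$. The analogous statement holds for the leader.*

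*(b) If $m\ge2$, every follower equilibrium has $z_{ij}>0$ for all $i,j$. For any $m$, every player in a Nash equilibrium faces positive opposition on every battlefield.*

**Lemma 2.** *With identical followers, a pure commitment has at most one follower equilibrium in which all $z_{ij}>0$. In this equilibrium, all followers use the same strategy.*

## 3 The Shares That the Leader Can Induce

We first show that a best response alone forces a quadratic inequality on the shares, whether or not the opposition is random.

**Lemma 3.** *Let a follower with budget $B$ and valuations $b_j$ play a best response $y$ to a random opposition $Z$ with $\sum_jZ_j=R>0$. Let $1-p_j$ be his expected share of battlefield $j$, and let $\theta=R/(R+B)$. Then*
$$F(p):=\sum_jb_jp_j(p_j-\theta)\le0 .$$
*If $F(p)=0$, then almost surely $Z_j=b_jp_j^2/\lambda$ and $y_j=b_jp_j(1-p_j)/\lambda$ for all $j$, where $\lambda=\sum_jb_jp_j^2/R$.*

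Now let the followers be identical, and define the convex set
$$\mathcal E=\Big\{\pi\in[0,1]^n:\ \sum_jb_jQ(\pi_j)\le0\Big\}.$$
To a vector $\pi\in[0,1]^n$ with all $\pi_j+d>0$ we associate the bids
$$T_j=W\,\frac{b_j(\pi_j+d)}{\sum_hb_h(\pi_h+d)},\qquad x_j=\pi_jT_j,\qquad y_{ij}=\frac{1-\pi_j}{m}\,T_j.\tag{1}$$

**Theorem 1.** *Let the followers be identical.*

1. *Under every randomized commitment, the vector of the leader's expected shares lies in $\mathcal E$.*
2. *Let $\pi\in[0,1]^n$ satisfy $\sum_jb_jQ(\pi_j)=0$ and $\pi_j+d>0$ for all $j$. Then (1) gives a pure commitment and its unique follower equilibrium. No other randomized commitment has expected shares $\pi$.*

**Technical Remark:** The ellipsoid does not depend on which battlefields the followers contest. A battlefield that they abandon is simply one on which the constraint $\pi_j\le1$ binds. There is therefore no need to enumerate supports, to split battlefields, or to assume rational valuations.

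## 4 The Leader's Optimal Commitment Strategy

By Theorem 1, it suffices to maximize a linear function over $\mathcal E$. Let $c=(s-d)/2$ and $\nu=(s+d)/2$, so that $Q(\pi)=(\pi-c)^2-\nu^2$. For $t\ge0$, define
$$\pi_j(t)=\min\{1,\max\{0,\ c+t\rho_j\}\},\qquad G(t)=\sum_jb_jQ(\pi_j(t)).$$

**Theorem 2.** *Let there be $m\ge1$ identical followers. The function $G$ has a root $t^*>0$. Put $\pi^*=\pi(t^*)$.*

1. *The pure commitment obtained from $\pi^*$ by (1) is the unique optimum among all randomized commitments. Its follower equilibrium is unique, and the leader's utility is $\sum_ja_j\pi_j^*$.*
2. *Let $L$, $I$ and $U$ be the sets of battlefields with $\pi^*_j=0$, $0<\pi_j^*<1$ and $\pi^*_j=1$. Then*
$$(t^*)^2\sum_{j\in I}\frac{a_j^2}{b_j}=\nu^2\sum_{j\in I}b_j+sd\sum_{j\in L}b_j-m(1-s)\sum_{j\in U}b_j .$$
3. *The commitment can be computed exactly with $O(n)$ arithmetic operations and comparisons and one square root.*

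We call this commitment, together with its follower equilibrium, the *Stackelberg equilibrium*. For one follower, the sets in part 2 can be eliminated.

**Corollary 1.** *Let $m=1$ and $\rho_1\le\dots\le\rho_n$. The optimal commitment is*
$$x_j=A\,\frac{b_j(\pi^*_j)^2}{\sum_hb_h(\pi^*_h)^2},\qquad \pi_j^*=\min\Big\{1,\ \frac s2+t^*\rho_j\Big\},$$
*where*
$$(t^*)^2=\max_{1\le k\le n}\ \frac{\frac{s^2}4\sum_{j\le k}b_j-(1-s)\sum_{j>k}b_j}{\sum_{j\le k}a_j^2/b_j}.$$

The prefix structure found by Liu et al. follows because $\pi^*_j$ is nondecreasing in $\rho_j$.

As an illustration, take their instance $a=(1,5)$, $b=(1,\frac12)$, $A=2$, $B=1$. Corollary 1 gives $t^*=1/\sqrt{306}$ and $\pi^*\approx(0.3905,0.9050)$. Hence $x\approx(0.543,1.457)$, which agrees with their numerical solution.

## 5 Non-Identical Followers

In this section $m\ge2$, commitments are pure, and the data are rational. A commitment may now have several follower equilibria. Let $\mathrm{OPT}$ be the supremum of $u_a$ over all pure commitments and all their follower equilibria. A commitment with all $x_j>0$ has a follower equilibrium, since the followers' utilities are then continuous and concave in their own strategies on compact convex sets [Rosen, 1965].

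We call a profile of the followers an *$\varepsilon$-equilibrium* if all $z_{ij}>0$ and there are $\lambda_i>0$ such that
$$g_{ij}\le(1+\varepsilon)\lambda_i\ \text{ for all } j,\qquad g_{ij}\ge\lambda_i\ \text{ whenever } y_{ij}>0.$$
By Lemma 1, every follower equilibrium is an $\varepsilon$-equilibrium. Conversely, concavity shows that in an $\varepsilon$-equilibrium a deviation gains follower $i$ at most $\varepsilon\lambda_iB_i\le\varepsilon\sum_jg_{ij}y_{ij}$. This is at most $\varepsilon$ times his utility.

**Theorem 3.** *Given a game and rationals $\tau>0$ and $\varepsilon\in(0,1)$, it is NP-hard to distinguish the following two cases.*

- *Some pure commitment has a follower equilibrium and gives $u_a\ge\tau/(1-\varepsilon)$ in all its $\varepsilon$-equilibria.*
- *Every pure commitment gives $u_a<\tau$ in all its $\varepsilon$-equilibria.*

*This holds in each of the following settings:*

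1. *There are two followers, who have different budgets and whose valuations differ on only one battlefield.*
2. *The number of followers is part of the input, and all numerators and denominators, including those of $\varepsilon$, are polynomially bounded.*

In the reductions, the leader cares about one target and bids elsewhere to drain the budget of a large follower. Where a small follower is present, a small bid by the leader only displaces his money and drains nothing. She must therefore enter each battlefield fully or stay out, which encodes a choice of subset.

**Theorem 4.** *Fix $m\ge2$. Given a game and $\varepsilon\in(0,1)$, one can compute a pure commitment and an $\varepsilon$-equilibrium for it with $u_a\ge(1-\varepsilon)\mathrm{OPT}$, in time polynomial in the input length and $1/\varepsilon$.*

Such an output distinguishes the two cases of Theorem 3. Unless $\mathrm P=\mathrm{NP}$, the running time therefore cannot be made polynomial in $\log(1/\varepsilon)$, nor can it remain polynomial when $m$ is part of the input.

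## 6 Stackelberg vs. Nash

For the rest of the main text, the followers are identical. Nash equilibria can be described in the same variables as the optimal commitment.

**Lemma 4.** *The Nash equilibria are exactly the profiles (1) for which $\pi\in[0,1)^n$, all $\pi_j+d>0$, $\sum_jb_jQ(\pi_j)=0$, and for some $\mu>0$ and all $j$,*
$$\rho_j\le\mu\,\frac{\pi_j+d}{1-\pi_j},\quad\text{with equality if }\pi_j>0.\tag{2}$$

**Theorem 5.** *Let the followers be identical.*

1. *Let $m\ge2$. The Stackelberg equilibrium is a Nash equilibrium if and only if there is a Nash equilibrium in which the leader bids only on battlefields of maximum ratio $\rho_j$.*
2. *Let $m=1$. The Stackelberg equilibrium is a Nash equilibrium if the $\rho_j$ take one value, and it is not if they take three or more. Suppose they take two values. Let $\omega_1<\omega_2$ be these values divided by $(\sum_jb_j\rho_j^2/\sum_jb_j)^{1/2}$, and put*
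$$s^\circ=\frac2{(1+\omega_1)(1+\omega_2)}.$$
   - *The Stackelberg equilibrium is a Nash equilibrium if and only if $s=s^\circ$.*
   - *If $s>s^\circ$, both players strictly prefer it to some Nash equilibrium.*
   - *If $s<s^\circ$, the follower strictly prefers every Nash equilibrium to it.*

For $m=1$, the criterion for coincidence is due to Liu et al., with a longer expression for the threshold. They observed the behavior on the two sides of the threshold in examples, and part 2 proves it. For the valuations in Section 4, $s^\circ\approx0.629$, which corresponds to $A/B\approx1.69$.

## 7 Leader's Advantage

We use the superscripts $SE$ and $NE$ for utilities in the Stackelberg equilibrium and in an arbitrary Nash equilibrium. Any player can bid in proportion to the opposition, and so obtain the same fraction of each battlefield as she holds of the total budget. Hence
$$u_a^{NE}\ge s\sum_ja_j\qquad\text{and}\qquad u_a^{SE}/u_a^{NE}\le1/s,\tag{3}$$
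as Liu et al. note for $m=1$. They also show that the ratio is unbounded. A second identical follower removes this effect.

**Theorem 6.** *With $m\ge2$ identical followers, $u_a^{SE}\le\frac43u_a^{NE}$ for all budgets, all valuations and all Nash equilibria. No smaller constant is valid for all $m\ge2$, even with two battlefields.*

For one follower we also bound his utility $u_b$, which addresses another question of Liu et al.

**Theorem 7.** *Let $m=1$. For every $s\in(0,1)$, the supremum of $u_a^{SE}/u_a^{NE}$ is exactly $1/s$. Moreover,*
$$1-s\ \le\ \frac{u_b^{SE}}{u_b^{NE}}\ \le\ \frac2{2-s}\ <\ 2 .$$
*The lower bound is best possible for every $s$, and the constant $2$ is approached as $s\to1$.*

## 8 Conclusion and Future Work

Against identical followers, the optimal commitment is explicit, unique and pure. Against non-identical followers, optimal pure commitment is NP-hard, and it can be approximated in the sense of Theorem 4 when their number is fixed.

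Three questions remain. First, we do not know the exact complexity for followers who have the same valuations but different budgets. Second, randomized commitment against non-identical followers may have a different complexity. Third, Theorem 6 does not determine the best constant for each fixed $m\ge2$.

## References

- K. H. Baik and J. F. Shogren. Strategic behavior in contests: Comment. *American Economic Review*, 1992.
- M. Bichler and A. Ghosh. Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221, 2026.
- M. Blum, R. Floyd, V. Pratt, R. Rivest, and R. Tarjan. Time bounds for selection. *Journal of Computer and System Sciences*, 1973.
- É. Borel. La théorie du jeu et les équations intégrales à noyau symétrique. *Comptes Rendus de l'Académie des Sciences*, 1921.
- P. Brucker. An $O(n)$ algorithm for quadratic knapsack problems. *Operations Research Letters*, 1984.
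- V. Conitzer and D. Korzhyk. Commitment to correlated strategies. *AAAI*, 2011.
- V. Conitzer and T. Sandholm. Computing the optimal strategy to commit to. *EC*, 2006.
- R. Cornes and R. Hartley. Asymmetric contests with general technologies. *Economic Theory*, 2005.
- X. Deng, H. Gan, N. Li, W. Li, and Q. Qi. Competition among pairwise lottery contests. *AAAI*, 2024.
- A. Dixit. Strategic behavior in contests. *American Economic Review*, 1987.
- M. Feldman, K. Lai, and L. Zhang. The proportional-share allocation market for computational resources. *IEEE Transactions on Parallel and Distributed Systems*, 2009.
- L. Friedman. Game-theory models in the allocation of advertising expenditures. *Operations Research*, 1958.
- M. Garey and D. Johnson. *Computers and Intractability*. Freeman, 1979.
- D. Hatano, Y. Kuroki, Y. Kawase, H. Sumita, N. Kakimura, and K. Kawarabayashi. Non-zero-sum Stackelberg budget allocation game for computational advertising. arXiv:1906.05998, 2019.
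- Y. Jiao, D. Niu, and Y. Hong. Equilibrium analysis of three-player General Lotto game with leader-follower framework. arXiv:2607.17062, 2026.
- R. Johari and J. Tsitsiklis. Efficiency loss in a network resource allocation game. *Mathematics of Operations Research*, 2004.
- G. J. Kim, J. Kim, and B. Kim. A lottery Blotto game with heterogeneous items of asymmetric valuations. *Economics Letters*, 2018.
- D. Kovenock and D. Rojo Arjona. A full characterization of best-response functions in the lottery Colonel Blotto game. *Economics Letters*, 2019.
- X. Li and J. Zheng. Pure strategy Nash equilibrium in 2-contestant generalized lottery Colonel Blotto games. *Journal of Mathematical Economics*, 2022.
- Y. Liu, B. Ni, W. Shen, Z. Wang, and J. Zhang. Stackelberg vs. Nash in the Lottery Colonel Blotto game. *IJCAI*, 3961–3969, 2025. arXiv:2410.07690.
- J. B. Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 1965.

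## A OMITTED PROOFS FROM SECTION 2

**Proof of Lemma 1.** Part (a) is the first-order condition for maximizing a differentiable concave function over a simplex.

For (b), suppose a best-responding player faces no opposition on $j$. If she bids on $j$, she gains by moving half of that bid to a battlefield with positive opposition. So she does not bid on $j$, and $T_j=0$. Unless she is the only follower, an arbitrarily small bid then raises her share of $j$ from at most $1/2$ to $1$, at an arbitrarily small cost elsewhere. This is a contradiction.

The remaining case is the only follower in a Nash equilibrium. There $T_j=0$ is impossible, because we have just shown that the leader faces positive opposition. ∎

**Proof of Lemma 2.** Lemma 1(a) gives $y_{ij}=T_j\max\{0,1-\lambda_iT_j/b_j\}$. If $\lambda_i<\lambda_k$, follower $i$ would spend strictly more than follower $k$. So all multipliers agree, and so do all strategies.

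At a common bid $y$ on battlefield $j$, the marginal utility is $\phi_j(y)=b_j(x_j+dy)/(x_j+my)^2$. Its derivative has the sign of $-(m+1)x_j-mdy$, which is negative when the opposition $x_j+dy$ is positive.

Suppose $y\ne y'$ are two symmetric equilibria with multipliers $\lambda$ and $\lambda'$. Some $j$ has $y_j>y'_j$, so $\lambda=\phi_j(y_j)<\phi_j(y'_j)\le\lambda'$. Exchanging the roles of $y$ and $y'$ gives $\lambda'<\lambda$, a contradiction. ∎

## B OMITTED PROOFS FROM SECTION 3

**Proof of Lemma 3.** Put
$$P_j=\frac{Z_j}{Z_j+y_j},\qquad g_j=b_j\,\mathbb E\frac{Z_j}{(Z_j+y_j)^2},$$
reading both fractions as $0$ when $Z_j=0$. If $y_j>0$, then $g_j$ is the derivative of the follower's expected utility in $y_j$. Hence $g_j$ has a common value $\lambda$ on the support of $y$.

If $y_j=0$, moving an amount $t>0$ to battlefield $j$ costs $\lambda t+o(t)$ and gains
$$b_j\big(1-\tfrac1m\big)\Pr[Z_j=0]+b_j\,\mathbb E\Big[\frac t{t+Z_j}\,\mathbf 1_{Z_j>0}\Big].$$
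Optimality forces the first term to vanish and, by monotone convergence, forces $g_j\le\lambda$. In all cases the follower's share is thus $1-P_j$ almost surely, so $p_j=\mathbb EP_j$. Also $\lambda>0$, since some $g_j$ is positive.

The Cauchy–Schwarz inequality and the nonnegativity of the variance give
$$b_jp_j^2\le g_j\,\mathbb EZ_j\le\lambda\,\mathbb EZ_j,\qquad \lambda y_j=b_j\,\mathbb E[P_j(1-P_j)]\le b_jp_j(1-p_j).\tag{4}$$
Summing over $j$,
$$B\sum_jb_jp_j^2\le\lambda RB\le R\sum_jb_jp_j(1-p_j),$$
which rearranges to $F(p)\le0$.

If $F(p)=0$, every inequality in (4) is tight. In particular, each $P_j$ is almost surely constant. We claim that $Z_j$ is constant too.

- If $y_j>0$, then $P_j$ is a strictly increasing function of $Z_j$.
- If $y_j=0$ and $p_j=0$, then $Z_j=0$.
- If $y_j=0$ and $p_j=1$, then $Z_j>0$ and $\mathbb EZ_j\cdot\mathbb E[1/Z_j]=1$, which forces $Z_j$ to be constant.

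The stated formulas now follow from equality in (4). ∎

**Proof of Theorem 1.** Apply Lemma 3 to follower $i$ conditionally on $Y_i$, with $R=W-B$ and $\theta=(s+d)/m$. This gives random vectors $p^i$ with $F(p^i)\le0$ almost surely. The shares of each battlefield sum to one, so the leader's expected shares $\pi$ satisfy
$$\frac1m\sum_i\mathbb Ep^i_j=\frac{\pi_j+d}m=:\bar p_j .$$
By Jensen's inequality, $\sum_jb_jQ(\pi_j)=m^2F(\bar p)\le0$. This proves part 1.

If equality holds, strict convexity of $F$ gives $p^i=\bar p$ almost surely for every $i$. Lemma 3 then determines each $Y_i$ and its opposition, and hence $X$. So at most one randomized commitment has expected shares $\pi$.

Finally, consider the bids (1). The equation $\sum_jb_jQ(\pi_j)=0$ says that $\sum_jx_j=sW=A$, and each follower then spends $B$. His opposition on $j$ is $T_j(\pi_j+d)/m>0$, and his marginal utility $b_j(\pi_j+d)/(mT_j)$ does not depend on $j$. By Lemma 1(a), this is a follower equilibrium. It is unique by Lemma 2, since the oppositions are positive in every follower equilibrium: by Lemma 1(b) if $m\ge2$, and because all $x_j>0$ if $m=1$. ∎

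## C OMITTED PROOFS FROM SECTION 4

**Proof of Theorem 2.** The function $G$ is continuous. It is nondecreasing because $\pi_j(t)\ge c$. We have $\pi_j(0)=s/2$ if $d=0$ and $\pi_j(0)=0$ if $d\ge1$, so $G(0)<0$. For large $t$, $G(t)=m(1-s)\sum_jb_j>0$. Hence a root $t^*>0$ exists. Let $t^*$ be any root.

The number $\pi_j^*$ is the unique maximizer over $[0,1]$ of the strictly concave function $\pi\mapsto a_j\pi-b_jQ(\pi)/(2t^*)$. So every $\pi\in\mathcal E$ satisfies
$$\sum_ja_j\pi_j\le\sum_j\Big(a_j\pi_j-\frac{b_jQ(\pi_j)}{2t^*}\Big)\le\sum_ja_j\pi_j^*,$$
with equality throughout only if $\pi=\pi^*$. Moreover $\pi_j^*+d>0$, since $\pi_j^*\ge s/2$ when $d=0$. Part 1 now follows from Theorem 1.

Part 2 is the equation $G(t^*)=0$, written out with $Q(0)=-sd$ and $Q(1)=m(1-s)$.

For part 3, each summand of $G$ has the form $\alpha t^2+\beta$ between its breakpoints $-c/\rho_j$ and $(1-c)/\rho_j$. Maintain an interval $[t_-,t_+]$ with $G(t_-)<0\le G(t_+)$, starting from $0$ and the largest breakpoint. Keep a list of the battlefields that have a breakpoint in its interior, and keep the summed coefficients $\alpha,\beta$ of all the others.

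Find the median of the interior breakpoints in linear time [Blum et al., 1973], evaluate $G$ there, and replace one endpoint by it. A round takes time linear in the number of interior breakpoints and at least halves that number, so the total cost is $O(n)$. At the end, $G(t)=\alpha t^2+\beta$ on the interval with $\alpha>0$, and $t^*=\sqrt{-\beta/\alpha}$. ∎

**Proof of Corollary 1.** For $m=1$ we have $Q(\pi_j(t))=\min\{t^2\rho_j^2-s^2/4,\ 1-s\}$. Since the ratios are sorted,
$$G(t)=\min_{0\le k\le n}\Big[\sum_{j\le k}b_j\Big(t^2\rho_j^2-\frac{s^2}4\Big)+(1-s)\sum_{j>k}b_j\Big].$$
The term with $k=0$ is positive, and the others are strictly increasing affine functions of $t^2$. So $G$ vanishes when $t^2$ is the largest of their roots. By (1), $x_j$ is proportional to $b_j(\pi_j^*)^2$. ∎

## D OMITTED PROOFS FROM SECTION 5

Both reductions use the following game. Take positive integers $k_j$, $j\in J$, with sum $K$, and put
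$$w_j=k_j/K,\qquad\eta=K^{-6},\qquad\delta=K^{-7}.$$
All constants in $O(\cdot)$ are absolute. We assume that $K$ exceeds a suitable absolute constant, since smaller instances can be solved directly.

The battlefields are a *target* $0$, a *sink* $\infty$, and the *items* $j\in J$. Put $b_0=1$, $b_\infty=\delta$, and $b_j=w_j$ for $j\in J$. The players are as follows.

- The leader has budget $27$. Her valuations are $a_0=1$ and $a_j=\delta b_j$ for $j\ne0$.
- The *large follower* has budget $\delta^{-3}$ and valuations $b_j$.
- Each *small follower* $i$ has $b_{i0}=b_{i\infty}=1$, and $b_{ij}\in\{w_j,\delta w_j\}$ on items. One small follower, the *anchor*, has budget $1/\delta$. The others, if any, have total budget at most $1$.

We set $\varepsilon=\delta$ and $\tau=(75/2-\eta)/W$. Let $z_j$ be the opposition to the large follower, and let $\sigma_j=\sqrt{b_jz_j}$.

**Lemma 5.** *In every $\delta$-equilibrium of every pure commitment:*

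1. *If small follower $i$ bids on $j$, then $b_{ij}/\sigma_j\ge(1-O(\delta))\,b_{ih}/\sigma_h$ for all $h$, and $\sigma_j\le(1+O(\delta))\,b_{ij}$.*
2. *The anchor bids on the sink, and $\sigma_\infty=1+O(\delta)$.*
3. *$Wu_a=\dfrac{x_0}{\sigma_0}\Big(1+\sigma_0+\sum_{j\in J}\sigma_j\Big)+O(\delta)$.*

*Proof.* We have $\sum_jz_j\le1/\delta+28\le2/\delta$ and $\sum_jb_j\le3$. By Cauchy–Schwarz, $\sum_j\sigma_j\le\sqrt{6/\delta}$.

The large follower's marginal utility is $\sigma_j^2/T_j^2$. Write his multiplier as $\ell^{-2}$. Then $T_j\ge\ell\sigma_j/\sqrt{1+\delta}$ for all $j$, and $T_j\le\ell\sigma_j$ wherever he bids. His budget therefore gives $\delta^{-3}\le\ell\sqrt{6/\delta}$. Since every $b_j\ge\delta$,
$$\frac{z_j}{T_j}\le\frac{\sqrt{2z_j/b_j}}{\ell}\le2\sqrt6\,\delta^{3/2}\le\delta .$$
So he bids everywhere. It follows that $T_j=(1+O(\delta))\ell\sigma_j$ for all $j$, and that $W=(1+O(\delta))\ell\sum_j\sigma_j$.

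Every small follower has share at most $\delta$, so his marginal utility is $(1+O(\delta))\,b_{ij}/(\ell\sigma_j)$. This gives the first claim of part 1. The second follows by taking $h=\infty$, because $\sigma_\infty^2\le1+28\delta$.

For $j\ne\infty$, either no small follower bids on $j$ and $z_j=x_j$, or part 1 gives $z_j\le2b_j$. Hence $\sum_{j\ne\infty}z_j\le31$, and the anchor bids at least $1/\delta-31$ on the sink. This proves part 2 and shows that $\sum_j\sigma_j=O(1)$.

Finally,
$$Wu_a=(1+O(\delta))\Big(\sum_j\sigma_j\Big)\Big(\frac{x_0}{\sigma_0}+\delta\sum_{j\ne0}\frac{b_jx_j}{\sigma_j}\Big).$$
Part 3 follows because $b_jx_j/\sigma_j\le\sigma_j$ for every $j$. ∎

**Lemma 6.** *Suppose a $\delta$-equilibrium has $u_a\ge\tau$. Then there is $S\subseteq J$ with $\sum_{j\in S}w_j=1/2$ such that, on each $j\in S$, we have $\sigma_j=w_j+O(\eta)$ and the small followers together bid at least $w_j-O(\eta)$.*

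*Proof.* For $j\in J$, define
$$\bar\sigma_j=\max\{w_j,\sqrt{w_jx_j}\},\qquad e_j=w_j+\frac{x_j}4-\bar\sigma_j,\qquad f_j=\bar\sigma_j-\sigma_j .$$
If $x_j\le w_j$, then $e_j=x_j/4$. Otherwise $e_j=(\sqrt{w_j}-\sqrt{x_j}/2)^2$. In both cases $e_j\ge0$. Lemma 5(1) gives $f_j\ge-O(\delta)w_j$.

Let $\xi=\sqrt{x_0}$, so that $\xi\le\sigma_0$. The leader's budget gives
$$\sum_{j\in J}\sigma_j=1+\frac{27-\xi^2-x_\infty}4-\sum_{j\in J}(e_j+f_j).$$
By Lemma 5(3),
$$\begin{aligned}Wu_a&\le\xi^2+\xi\Big(1+\sum_{j\in J}\sigma_j\Big)+O(\delta)\\&=\frac{75}2-\frac{(\xi-5)^2(\xi+6)}4-\xi\Big(\frac{x_\infty}4+\sum_{j\in J}(e_j+f_j)\Big)+O(\delta).\end{aligned}$$
The negative parts of the $f_j$ sum to $O(\delta)$, and $Wu_a\ge75/2-\eta$. Hence $\xi=5+O(\sqrt\eta)$, and $x_\infty$, $e_j$ and $|f_j|$ are all $O(\eta)$.

Let $S=\{j\in J:x_j\le w_j\}$. For $j\in S$ we obtain $x_j=O(\eta)$, $\sigma_j=w_j+O(\eta)$, and
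$$z_j=\sigma_j^2/w_j\ge2\sigma_j-w_j\ge w_j-O(\eta).$$
For $j\in J\setminus S$ we obtain $x_j=4w_j+O(\sqrt\eta)$. The leader's budget now reads
$$27=25+4\sum_{j\in J\setminus S}w_j+O(K\sqrt\eta).$$
Thus $\sum_{j\in S}w_j-1/2=O(K^{-2})$. This difference is a multiple of $1/(2K)$, so it is zero. ∎

Conversely, let $S\subseteq J$ have weight $1/2$. Consider the strategy that bids $25$ on the target and $4w_j$ on each $j\in J\setminus S$. Let $x^S$ be $1-\delta$ times this strategy plus $\delta$ times the even split of the budget. All bids of $x^S$ are positive, so it has a follower equilibrium.

**Lemma 7.** *In every $\delta$-equilibrium of $x^S$, the small followers bid only on $S$ and the sink. If also $\sigma_j\ge(1-O(\delta))w_j$ for all $j\in S$, then $u_a\ge\tau/(1-\delta)$.*

*Proof.* We have $\sigma_0\ge\sqrt{x_0}>4$, and $\sigma_j\ge2w_j\sqrt{1-\delta}$ for $j\in J\setminus S$. The first claim follows from Lemma 5(1), and so $\sigma_0=\sqrt{x_0}=5+O(\delta)$.

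Under the additional hypothesis, $\sum_{j\in J}\sigma_j\ge3/2-O(\delta)$. Lemma 5(3) gives $Wu_a\ge75/2-O(\delta)$, which suffices because $\delta=\eta/K$. ∎

**Proof of Theorem 3.** We reduce from Partition and from Exact Cover by 3-Sets, both of which are NP-complete [Garey and Johnson, 1979].

*Setting 1.* Let $(k_j)$ be an instance of Partition. The anchor is the only small follower, and he values item $j$ at $w_j$. The valuations of the two followers then differ only on the sink.

If no subset has weight $1/2$, Lemma 6 shows that $u_a<\tau$ in every $\delta$-equilibrium. If $S$ has weight $1/2$, the leader commits to $x^S$. The anchor bids on the sink, so Lemma 5(1) and (2) give $\sigma_j\ge(1-O(\delta))w_j$ on every item. Lemma 7 applies.

*Setting 2.* An instance of Exact Cover has $N\ge1$ triples on $3q$ elements and asks for $q$ pairwise disjoint triples. If $N<2q$, add copies of one triple until there are $2q$. If $N>2q$, add $N-2q$ disjoint triples on new elements. We now have an even number $K$ of triples, and the question is whether $K/2$ of them are pairwise disjoint.

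Make each triple an item with $k_j=1$. The anchor values every item at $\delta/K$. Each element that occurs in a triple becomes a small follower with budget $1/(3K)$. He values the triples that contain him at $1/K$ and the others at $\delta/K$. All numbers are polynomially bounded.

Suppose a $\delta$-equilibrium has $u_a\ge\tau$, and take $S$ from Lemma 6. Then $|S|=K/2$. On $j\in S$ we have $\sigma_j=1/K+O(\eta)$, so by Lemma 5(1) the only small followers who bid there are the three elements of $j$. Together they bid at least $1/K-O(\eta)$, so each spends more than half of his budget on $j$. The triples in $S$ are therefore pairwise disjoint.

Conversely, let $S$ consist of $K/2$ pairwise disjoint triples. Consider a $\delta$-equilibrium of $x^S$ and an item $j\in S$.

- If some element of $j$ bids on the sink, Lemma 5(1) and (2) give $\sigma_j\ge(1-O(\delta))w_j$.
- Otherwise, by Lemma 7, the elements of $j$ bid only on $j$ and on other items $h\in S$, which they value at $\delta w_h$. Any such $h$ that receives one of their bids has $z_h\le2\delta^2w_h$ by Lemma 5(1). Hence $z_j\ge1/K-2\delta^2\ge(1-\delta)w_j$, and the same bound on $\sigma_j$ holds.

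Lemma 7 completes the proof. ∎

**Proof of Theorem 4.** Choose an integer $\Gamma\ge\max\{n,m+1\}$, of polynomial length, such that all budgets and valuations lie in $[1/\Gamma,\Gamma]$. Let $\gamma=\varepsilon/C$ for a large absolute constant $C$.

*Bounds at an equilibrium.* Fix a pure commitment and a follower equilibrium.

- We have $W\le\Gamma^2$ and $\lambda_iB_i=\sum_jg_{ij}y_{ij}\le n\Gamma$, so $\lambda_i\le\Gamma^3$.
- Some $x_j$ is at least $\Gamma^{-2}$. That battlefield gives $\lambda_i\ge\Gamma^{-7}$ for all $i$, and $u_a\ge\Gamma^{-5}$.
- On each battlefield, some follower $i$ has share at most $1/2$, so $T_j\ge b_{ij}/(2\lambda_i)\ge\Gamma^{-5}$.
- Each $z_{ij}$ equals $T_j$ or $\lambda_iT_j^2/b_{ij}$, so $z_{ij}\ge\Gamma^{-18}$.

*Rounding.* Let the grid consist of $0$ and the numbers $\gamma\Gamma^{-19}(1+\gamma)^k\le\Gamma$ with integer $k\ge0$. Round every bid down to the grid. A bid $y$ loses at most $\gamma y+\gamma\Gamma^{-19}$. By the bounds above, each $z_{ij}$, each $T_j$, each player's total spending, and $u_a$ retain at least a fraction $1-2\gamma$ of their values.

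Each $g_{ij}$ is thus multiplied by a factor in $[1-2\gamma,(1-2\gamma)^{-2}]$. Let $\hat\lambda_i$ be the largest integer power of $1+\gamma$ that is at most $(1-2\gamma)\lambda_i$. The rounded bids satisfy, for all $i$ and $j$,
$$z_{ij}>0,\qquad g_{ij}\le(1+8\gamma)\hat\lambda_i,\qquad g_{ij}\ge\hat\lambda_i\ \text{ if }y_{ij}>0.\tag{5}$$

*The algorithm.* Enumerate all vectors $\hat\lambda$ of powers of $1+\gamma$ in $[\Gamma^{-8},\Gamma^3]$. For each vector and each battlefield, list the $(m+1)$-tuples of grid bids that satisfy (5).

Give a bid $y$ by a player with budget $B$ the integer size $\lceil ny/(\gamma B)\rceil$. Choose one tuple per battlefield to maximize $u_a$, subject to each player's total size lying in $[(1-2\gamma)n/\gamma,\ (1+\gamma)n/\gamma]$. Dynamic programming over the battlefields solves this problem with $O(n/\gamma)^{m+1}$ states per stage. For fixed $m$, the number of choices and the lengths of all numbers are polynomial in the input length and $1/\gamma$.

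Every rounded equilibrium is feasible for some $\hat\lambda$. So the best solution found has $u_a\ge(1-2\gamma)\mathrm{OPT}$. In this solution, each player spends between $1-3\gamma$ and $1+\gamma$ times her budget. Rescale each player's bids to meet her budget exactly. This changes $u_a$ and every $g_{ij}$ by a factor $1+O(\gamma)$. For $C$ large enough, the result is an $\varepsilon$-equilibrium with $u_a\ge(1-\varepsilon)\mathrm{OPT}$. ∎

## E OMITTED PROOFS FROM SECTION 6

**Proof of Lemma 4.** By Lemmas 1 and 2, a Nash equilibrium is symmetric among the followers, and all oppositions are positive. So $\pi_j<1$, $\pi_j+d>0$, and the followers bid everywhere. Equality of their marginal utilities $b_j(\pi_j+d)/(mT_j)$ gives (1), and the leader's budget gives $\sum_jb_jQ(\pi_j)=0$.

The leader's marginal utility $a_j(1-\pi_j)/T_j$ is then proportional to $\rho_j(1-\pi_j)/(\pi_j+d)$. So her first-order condition is (2). The converse follows from Theorem 1 and Lemma 1(a). ∎

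**Proof of Theorem 5.** Suppose $\pi^*$ is a Nash equilibrium. Wherever $\pi_j^*>0$, we have both $\pi^*_j=c+t^*\rho_j$ and equality in (2). Hence $v=\pi_j^*+d$ solves
$$H(v):=\frac{(v-\nu)(m-v)}v=t^*\mu .$$
This is a quadratic equation whose roots have product $m\nu$. So at most two ratios occur on the leader's support.

*Part 1.* Let $m\ge2$. On the support, $v>d\ge m/2$. Since $Q<0$ on $[0,s)$, the largest share is at least $s$, so the largest $v$ is at least $2\nu$. Two distinct values of $v$ would thus have product greater than $m\nu$. Hence only one ratio occurs on the support. It is the maximum ratio, because $\pi^*_j$ is nondecreasing in $\rho_j$.

Conversely, let $\pi$ be a Nash equilibrium supported on battlefields of maximum ratio $\bar\rho$. By (2), all battlefields of ratio $\bar\rho$ have the same share $\bar\pi$, and $\bar\pi\ge s$ as before. Put $\bar v=\bar\pi+d\ge2\nu$ and $t=(\bar\pi-c)/\bar\rho$. Then
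$$H(d)-H(\bar v)=(\bar v-d)\Big(1-\frac{m\nu}{d\bar v}\Big)\ge0 .$$
On every other battlefield, (2) gives $t\rho_j\le t\mu d=dH(\bar v)\le dH(d)=-c$. So $\pi=\pi(t)$ and $G(t)=0$. By the proof of Theorem 2, $\pi=\pi^*$.

*Part 2.* Let $m=1$. Now all $\pi_j^*>0$, so three ratios rule out coincidence. With one ratio, $\pi_j^*=s$ for all $j$, which satisfies Lemma 4.

Suppose there are two ratios, and let $r=\omega_2/\omega_1$. Let $\beta_1$ and $\beta_2$ be the sums of the $b_j$ over the low and the high class. In the Stackelberg equilibrium and in every Nash equilibrium, the shares are constant on each class, with values $0<\pi_1<\pi_2$. Put $\zeta=\pi_2/\pi_1>1$. The equation $\sum_jb_jQ(\pi_j)=0$ gives
$$\pi_2(\zeta)=s\,\frac{\zeta(\beta_1+\beta_2\zeta)}{\beta_1+\beta_2\zeta^2},\qquad u_b=\beta_1+\beta_2-s\,\frac{(\beta_1+\beta_2\zeta)^2}{\beta_1+\beta_2\zeta^2}.$$
Differentiation shows that $u_b$ is strictly increasing for $\zeta>1$. By Lemma 4, the Nash equilibria correspond to the roots $\zeta>1$ of
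$$D(\zeta)=\pi_2(\zeta)-\frac{r-\zeta}{r-1}.$$
Note that $D(1)=s-1<0$.

Let $\zeta^*$ belong to the Stackelberg equilibrium. If $s(1+\omega_2)\le2$, Theorem 2 gives $\pi_k^*=s(1+\omega_k)/2$ for $k=1,2$, and therefore
$$D(\zeta^*)=\frac{s/s^\circ-1}{1+\omega_1}.$$
Otherwise $s>s^\circ$ and $\pi_2^*=1$, so $D(\zeta^*)>0$. In both cases $D(\zeta^*)$ has the sign of $s-s^\circ$. This proves the criterion for coincidence.

If $s>s^\circ$, then $D$ has a root in $(1,\zeta^*)$. The follower is strictly worse off at that root. So is the leader, by the uniqueness in Theorem 2.

Now let $s<s^\circ$. The derivative $\pi_2'(\zeta)$ has the sign of $\beta_1+2\beta_2\zeta-\beta_2\zeta^2$. This expression decreases for $\zeta\ge1$, and it is positive at $\zeta^*$ because $\pi_1^*>s/2$. So $D$ is increasing, and hence negative, on $[1,\zeta^*]$. Every Nash equilibrium thus has $\zeta>\zeta^*$, and the follower strictly prefers it. ∎

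## F OMITTED PROOFS FROM SECTION 7

**Lemma 8.** *Let $d\ge1$, $0<s<3/4$, and $k=\max\{4/3,\ d/(d-s)\}$. For all $p\in[0,1)$ and $q\in[0,1]$,*
$$\frac{p+d}{1-p}\Big(q-\frac43p\Big)\le k\big(Q(q)-Q(p)\big).$$

*Proof.* We have $Q(q)-Q(p)=(q-p)(p+q+d-s)$. With $\kappa=k(p+q+d-s)/(p+d)$, the claim becomes
$$q-\tfrac43p\le\kappa(1-p)(q-p).$$

*Case 1: $q\ge p$.* As a function of $q$, $\kappa$ is affine. It is at least $1$ at $q=0$ and at least $4/3$ at $q=1$. So $\kappa\ge1+q/3$, and the claim follows from the identity
$$(3+q)(1-p)(q-p)-3q+4p=(2p-q)^2+p(1-q)(1+q-p)\ge0 .$$

*Case 2: $q<p$.* Put $\Delta=p-q\in(0,p]$. We must show that $\Delta\,(\kappa(1-p)-1)\le p/3$.

If $k=4/3$, then $\kappa\le\frac43(1+p)$. So $\kappa(1-p)-1\le1/3$, which suffices.

Otherwise $k=d/(d-s)\le4$, and
$$\kappa=1+\frac{(k-1)p+kq}{p+d}\le1+\frac{7p-4\Delta}{1+p}.$$
Consequently
$$\kappa(1-p)-1\le\frac{2p(3-4p)-4\Delta(1-p)}{1+p},$$
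which is negative if $p\ge3/4$. For $p<3/4$, maximizing over $\Delta$ gives
$$\Delta\,(\kappa(1-p)-1)\le\frac{p^2(3-4p)^2}{4(1-p^2)} .$$
It remains to check that $p(3-4p)^2\le\frac43(1-p^2)$. On $[0,\frac12]$, the left side is at most $1$ and the right side is at least $1$. On $[\frac12,\frac34]$, the left side is at most $\frac12$ and the right side is at least $\frac7{12}$. ∎

**Proof of Theorem 6.** If $s\ge3/4$, the bound follows from (3). Otherwise let $\pi$ be a Nash equilibrium. By (2),
$$a_j\Big(\pi_j^*-\frac43\pi_j\Big)\le\mu b_j\,\frac{\pi_j+d}{1-\pi_j}\Big(\pi_j^*-\frac43\pi_j\Big).$$
Indeed, equality holds if $\pi_j>0$, and the bracket is nonnegative if $\pi_j=0$. Summing over $j$ and applying Lemma 8,
$$u_a^{SE}-\frac43u_a^{NE}\le\mu k\sum_jb_j\big(Q(\pi_j^*)-Q(\pi_j)\big)=0 .$$

For tightness, fix a small $\gamma>0$ and take
$$\pi=\big(\gamma,\tfrac12\big),\qquad b=\big(\tfrac1{2\gamma},1\big),\qquad a_j=b_j\frac{\pi_j+d}{1-\pi_j},\qquad s=\frac{\sum_jb_j\pi_j(\pi_j+d)}{\sum_jb_j(\pi_j+d)}.$$
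By Lemma 4, $\pi$ is a Nash equilibrium. As $d\to\infty$, we have $u_a^{NE}/d\to1+1/(2-2\gamma)$ and $s(b_1+b_2)\to1$.

The vector $\pi'=(0,1-\gamma)$ satisfies $\frac1d\sum_jb_jQ(\pi'_j)\to-\gamma$, so it lies in $\mathcal E$ for large $d$. Since $\pi^*$ maximizes the leader's utility over $\mathcal E$, we get $u_a^{SE}\ge(2d+1)(1-\gamma)$. Letting $d\to\infty$ and then $\gamma\to0$, the ratio tends to $4/3$. ∎

**Proof of Theorem 7.** Let $V=\sum_jb_j$. Bidding in proportion to the leader shows that both $u_b^{SE}$ and $u_b^{NE}$ lie in $[(1-s)V,V]$. This gives the lower bound.

Since $s/2\le\pi_j^*\le1$, we have $(\pi_j^*)^2\le(1+s/2)\pi_j^*-s/2$. Combining this with $\sum_jb_j(\pi_j^*)^2=s\sum_jb_j\pi_j^*$ gives $\sum_jb_j\pi_j^*\ge sV/(2-s)$. So $u_b^{SE}\le2(1-s)V/(2-s)$, which gives the upper bound.

*Tightness for fixed $s$.* For small $\gamma>0$, take
$$\pi=(\gamma^2,\ s+\gamma),\qquad b=\Big(1,\ \frac{\gamma(s-\gamma^2)}{s+\gamma}\Big),\qquad a_j=\frac{b_j\pi_j}{1-\pi_j}.$$
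By Lemma 4, $\pi$ is a Nash equilibrium. As $\gamma\to0$, we have $b_2\to0$ and $a_1/a_2\to0$. So $u_a^{NE}/a_2\to s$ and $u_b^{NE}\to1$.

For small $\gamma$, the vector $(s/2,1)$ lies in $\mathcal E$, so $u_a^{SE}\ge a_2$. With (3), the leader's ratio tends to $1/s$. Also $Q(\pi_1^*)=-b_2Q(\pi_2^*)\to0$ and $\pi_1^*\ge s/2$, so $\pi_1^*\to s$. The follower's ratio therefore tends to $1-s$.

*The constant 2.* Take $s=1-\gamma^2$, $b=(4\gamma^2,1)$ and $\rho=(\gamma,1)$. Then $G(1)\ge\gamma^2(1-s^2)>0$, so $t^*<1$ and $\pi_1^*\to1/2$ as $\gamma\to0$. Hence $u_b^{SE}\ge(2-o(1))\gamma^2$.

A Nash equilibrium exists, because the function $D$ of Appendix E changes sign on $(1,r)$. It has $\pi_1<\pi_2$, and so $\pi_2\ge s$. By (2),
$$1-\pi_1\le\frac{1-\pi_1}{\pi_1}=\frac{1-\pi_2}{\gamma\pi_2}\le\frac\gamma s .$$
Thus $u_b^{NE}\le\gamma^2+4\gamma^3/s$, and the follower's ratio tends to $2$. ∎
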